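\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Strong Converse for Rank Determination in Low-Rank Data Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a suitable sampling pattern, a low-rank completion of a generic matrix or tensor bounds the unknown rank from above. We study how far such guarantees can be extended. Let $\rho$ be the largest number of observed entries per index in any part of the pattern, and let $\Delta$ be the largest number of observed entries that share two indices. For CP tensors of fixed order $d\ge3$, a completion of rank below $\rho$ bounds the true rank with probability one. We prove a strong converse: arbitrary real values on any pattern have a real completion of rank at most $\rho+O(\rho(\Delta/\rho)^{1/84})$, however large the tensor is. Thus $\rho$ is the asymptotically exact limit whenever $\Delta=o(\rho)$, and we show that a small constant ratio $\Delta/\rho$ is not enough. With no assumption on the pattern, we show that the fewest entries that can certify CP rank at most $r$ is $(1+o(1))(dr)^{d/(d-1)}$. We also find the limit for matrix patterns whose rows and columns have small overlaps. Finally, Latin squares show that an earlier condition for CP rank determination can exceed the true limit by a constant factor.
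\end{abstract}

\begin{IEEEkeywords}
Low-rank data completion, rank determination, CP rank, generic completion rank, maximal rank, sampling pattern, Latin square.
\end{IEEEkeywords}

\section{Introduction}

In low-rank data completion, the missing entries of a matrix or tensor are filled in subject to a bound on the rank. When the data is generic and its rank is known, finite completability is a property of the sampling pattern. Such properties have been studied for matrices in \cite{KTT,PBN} and for CP tensors in \cite{AW,HT}.

Often the rank is unknown, and one would like a completion of rank $r$ to show that the true rank is at most $r$. This question was treated for matrices in \cite{PN}. Ashraphijuo, Wang and Aggarwal \cite{AWA} studied it for five data models. They attach to each pattern a set of ranks, defined by finite-completability conditions, for which this inference is asserted. They note that checking the conditions takes exhaustive enumeration, and they give no converse. Here we ask which ranks a pattern can certify at all, and how few entries suffice for a given rank. We consider the two scalar-rank models, the single-view matrix and the CP tensor.

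A converse must produce low-rank completions of data whose rank is high. Let $\rho$ be the largest ratio of observed entries to indices in a part of the pattern. For order $d$, parameter counting and removal of low-degree indices place the generic completion rank between $\rho$ and $d\rho$. Passing to arbitrary real values costs at most a further factor of two \cite{BT}; see \cite{BBS} for matrices. Sharper results are known for special patterns. For fully observed cubical tensors, the generic rank is asymptotic to the parameter count \cite{Lic,BC}. Buczy\'nski and Micha{\l}ek \cite{BM} recently proved the same for the maximal rank of fully observed three-way tensors of proportional dimensions. In the related setting of graph rigidity in a fixed dimension, Peled \cite{Pel} showed that the count is asymptotically correct for sparse random graphs and for regular graphs of large girth. These arguments use the symmetry or product structure of a full tensor, or convergence of the graph to a tree.

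We show that a local condition is enough. Suppose that $d\ge3$ and that any two indices lie in $o(\rho)$ observed entries. Then \emph{every} real array on the pattern has a real completion of rank $(1+o(1))\rho$ (Theorem \ref{thm:cp}). The pattern need not be regular, random or symmetric, and the error term does not depend on its size. The leading term in \cite{BM} is the case of a full pattern. We then show that, among all patterns that certify a given rank, a fully observed cube is asymptotically the smallest (Corollary \ref{cor:few}). For matrices we obtain the corresponding estimate for the generic completion rank (Theorem \ref{thm:mat}).

To see what this means, observe the $n^2$ entries of an $n\times n\times n$ tensor that are given by a Latin square. A tensor of rank $r$ has at most $3nr$ parameters. For $r<n/3$, its observed entries therefore satisfy an equation that generic data of higher rank violates. By our converse, slightly more than $n/3$ rank-one terms fit any real values on these entries, so a completion of that rank says nothing. The conditions in \cite{AWA} admit ranks up to about $0.38n$ for the same pattern.

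We use the criterion of \cite{BM} that a decomposition of zero with surjective differential bounds the rank of every array. We also follow their idea of using small decompositions of zero that lose few tangent directions. Our main task is to show that independent copies of such a decomposition span all directions on a general pattern.

Section \ref{sec:model} sets up the models and the problem. Section \ref{sec:span} proves the spanning result. Section \ref{sec:scalar} derives the bounds and gives examples, and Section \ref{sec:concl} contains concluding remarks.

\section{Data Models and Problem Statement}\label{sec:model}

\subsection{Matrix and Tensor Models}

Fix $d\ge2$, where $d=2$ is the matrix case. Let $V$ be the disjoint union of index sets $V_1,\dots,V_d$ with $|V_i|=n_i$. An \emph{entry} is a set $e\subseteq V$ with one index from each $V_i$. A \emph{pattern} is a nonempty set of entries. For $x\in\mathbb{R}^V$ and $A\subseteq V$, write $x(A)=\prod_{u\in A}x(u)$. Then $e\mapsto x(e)$ is a rank-one term. The observed entries of a sum of $r$ terms on a pattern $\Omega$ are given by
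\[
\Phi_r:(\mathbb{R}^V)^r\to\mathbb{R}^\Omega,\qquad \Phi_r(x_1,\dots,x_r)=\Big(\sum_{l=1}^r x_l(e)\Big)_{e\in\Omega}.
\]
\emph{Generic data with $r^*$ terms} is obtained by drawing $(x_1,\dots,x_{r^*})$ from an everywhere positive density. A \emph{completion} is a real tensor with the given values on $\Omega$. Its rank is its real CP rank, the least number of terms that sum to it.

For a pattern $S$, let $V(S)$ be the union of its entries and let $S_v=\{e\in S:v\in e\}$. The \emph{degree} of $v\in V(S)$ is $|S_v|$. Two distinct indices are \emph{neighbors} if they lie in a common entry of $S$.

\begin{definition}
The density of $\Omega$ is
\[
\rho(\Omega)=\max_{\emptyset\ne S\subseteq\Omega}\frac{|S|}{|V(S)|}.
\]
For $d\ge3$, the codegree $\Delta(\Omega)$ is the largest number of entries of $\Omega$ that contain two given distinct indices. For $d=2$, it is the largest number of common neighbors of two distinct indices, or $1$ if that number is zero.
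\end{definition}

Both quantities are monotone in $\Omega$, and $\rho\ge1/d$. For every $d$, two distinct indices lie in at most $\Delta$ entries. Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line.

\subsection{Problem Statement}

\begin{definition}
The pattern $\Omega$ certifies $r$ if, for every $r^*>r$, generic data with $r^*$ terms has with probability one no completion of rank at most $r$.
\end{definition}

This is the inference sought in \cite{AWA}. Our aim is to find the ranks that a given pattern certifies. Call a point \emph{regular} if the differential of $\Phi_r$ is surjective there.

\begin{definition}
The generic completion rank $g(\Omega)$ is the least $r$ for which $\Phi_r$ has a regular point. Let $R(\Omega)$ be the least $r$ for which $\Phi_r$ has a regular point with value zero.
\end{definition}

Parts (i) and (ii) of the next lemma are standard. The first assertion of (iii) is \cite[Lemma 2.1]{BM}. We include the short proofs.

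\begin{lemma}\label{lem:basic}
(i) $\Omega$ certifies $r$ if and only if $r<g(\Omega)$.

(ii) $\rho(\Omega)\le g(\Omega)\le R(\Omega)$.

(iii) If $r\ge R(\Omega)$, every array in $\mathbb{R}^\Omega$ has a completion of rank at most $r$. Moreover, the law of the observed entries of generic data with $r$ terms has the same null sets as Lebesgue measure.
\end{lemma}

\begin{proof}
(i) The largest rank $\phi(r)$ of the differential of $\Phi_r$ equals the dimension of the Zariski closure of its image. If $\phi(r)<|\Omega|$, take a point of largest rank and add a term that lies outside the image of the differential. Such a term exists because rank-one terms span $\mathbb{R}^\Omega$. This gives $\phi(r+1)>\phi(r)$. Hence, for $r^*>r$, some polynomial vanishes on the image of $\Phi_r$ but not on that of $\Phi_{r^*}$. It is nonzero at the observed entries with probability one.

If $r\ge g(\Omega)$, the image of $\Phi_r$ contains a nonempty open set. Its preimage under $\Phi_{r+1}$ is nonempty and open, and so has positive probability.

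(ii) The entries in $S$ depend on only $r|V(S)|$ variables, so a regular point requires $r|V(S)|\ge|S|$. The second inequality is immediate.

(iii) After adding zero terms, $\Phi_r$ has a regular zero. The regular points near it map onto a neighborhood of $0$. By homogeneity, every array is the image of a regular point. The other points form a null set, and near a regular point $\Phi_r$ is a projection in suitable coordinates. Thus a Borel set is null if and only if its preimage is null.
\end{proof}

For $r\ge R(\Omega)$, part (iii) rules out every test, whether or not it is based on completions. A test that accepts generic data with $r$ terms with probability one also accepts generic data with more terms with probability one.

\section{Spanning by Blocks of Rank-One Terms}\label{sec:span}

\subsection{Construction}

For a term $x$ and an index $v$, let $\partial_vx$ be the array with value $x(e\setminus\{v\})$ at the entries $e\ni v$ and zero elsewhere. The image of the differential of $\Phi_r$ is spanned by the arrays $\partial_vx_l$.

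Fix an integer $K\ge1$ and suppose first that $d\ge3$. Take vectors $a_i$ on $V_1$, $b_l$ on $V_2$, and $c_i,c'_l$ on $V_3$, for $1\le i,l\le K$. Take also vectors $q_m$ on $V_m$ for $4\le m\le d$, and let $\mathcal{Q}=q_4\otimes\dots\otimes q_d$. Their coordinates at an index $u$ are the \emph{parameters at $u$}. A {\bf block} consists of the $k=K^2+2K$ terms in the identity
\begin{align}
\sum_{i,l}a_i\otimes b_l\otimes(c_i+c'_l)\otimes\mathcal{Q}
&+\sum_i a_i\otimes\Big(-\sum_l b_l\Big)\otimes c_i\otimes\mathcal{Q}\nonumber\\
&+\sum_l\Big(-\sum_i a_i\Big)\otimes b_l\otimes c'_l\otimes\mathcal{Q}=0.\label{eq:zero}
\end{align}
Put $\kappa=K^2$ and let $\delta_v$ be the unit vector at $v$. For each of the $\kappa$ pairs $\alpha=(i,l)$, define
\[
y_v^\alpha=\begin{cases}
\delta_v\otimes b_l\otimes c_i\otimes\mathcal{Q},&v\in V_1,\\
a_i\otimes\delta_v\otimes c'_l\otimes\mathcal{Q},&v\in V_2,\\
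a_i\otimes b_l\otimes\delta_v\otimes\mathcal{Q},&v\in V_3.
\end{cases}
\]
For $v\in V_m$ with $m\ge4$, let $y_v^\alpha$ be $2^{-1/2}a_i\otimes b_l\otimes(c_i+c'_l)\otimes\mathcal{Q}$ with $q_m$ replaced by $\delta_v$. Each $y^\alpha_v$ is a multiple of one array $\partial_vx$, or a difference of two, with $x$ in the block.

For $d=2$, a block is a single term $x$ whose coordinates are the parameters. We then put $k=\kappa=1$ and $y_v^1=\partial_vx$. This block does not sum to zero.

In both cases $\kappa\le K^2$ and $k\le(1+2/K)\kappa$, and the following properties hold.
\begin{itemize}
\item[(P1)] The array $y^\alpha_v$ vanishes at entries not containing $v$. For $e\ni v$, the value $y_v^\alpha(e)$ is a product of one linear form in the parameters at $u$ for each $u\in e\setminus\{v\}$.
\item[(P2)] If the parameters are independent and uniform on the complex unit circle, then $|y^\alpha_v(e)|\le\sqrt2$ and $\E\,\overline{y_v^\alpha(e)}\,y_v^\beta(e)=\delta_{\alpha\beta}$ for $e\ni v$.
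\end{itemize}

Now take a sequence of blocks whose parameters are independent indeterminates, and let $\F$ be the field they generate over $\mathbb{C}$. For a pattern $S$, let $W_t(S)\subseteq\F^S$ be spanned by the restrictions to $S$ of all arrays $\partial_vx$ with $x$ in the first $t$ blocks.

Fix a further integer $j\ge1$ and put
\[
\lambda=K\kappa j,\qquad\Lambda=(K+1)\kappa j.
\]
We shall use two assumptions on a pattern $S$.

{\bf Assumption $\mathcal{D}$}: $\rho(S)\le\lambda$.

{\bf Assumption $\mathcal{C}$}: $\Delta(S)\le K^{-84}\lambda$.

\subsection{Approximate Spanning}

We first balance the pattern by a matrix scaling argument.

\begin{definition}
A function $h:V(S)\to[0,\infty)$ is admissible if $\sum_{u\in e}h_u>0$ for all $e\in S$, and the numbers
\[
\mu_{e,v}=\frac{h_v}{\sum_{u\in e}h_u}\quad(v\in e),\qquad\lambda_v=\sum_{e\in S_v}\mu_{e,v}
\]
satisfy $\lambda_v\le\Lambda$ for all $v$.
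\end{definition}

Note that $\sum_{v\in e}\mu_{e,v}=1$ and $\sum_v\lambda_v=|S|$.

\begin{lemma}\label{lem:scale}
Under Assumption $\mathcal{D}$, an admissible function exists.
\end{lemma}

\begin{proof}
For $w\in[0,\infty)^{V(S)}$ let
\[
\Psi(w)=\sum_{e\in S}\log\sum_{v\in e}\exp(-w_v)+\Lambda\sum_vw_v.
\]
Apply Assumption $\mathcal{D}$ to the entries contained in $\{v:w_v>a\}$ and integrate over $a\ge0$. This gives $\sum_e\min_{v\in e}w_v\le\lambda\sum_vw_v$. Hence $\Psi(w)\ge(\Lambda-\lambda)\sum_vw_v$, and $\Psi$ attains its minimum. At a minimizer all partial derivatives are nonnegative. With $h_v=\exp(-w_v)$, they equal $\Lambda-\lambda_v$.
\end{proof}

We need two standard inequalities. The Efron--Stein inequality \cite{BLM} states that a square-integrable function $F$ of independent variables satisfies $\E|F-\E F|^2\le\sum_i\E|F-F_i|^2$, whenever $F_i$ does not depend on the $i$-th variable.

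The second is a form of Bonami's lemma \cite{OD}. If $F$ is a vector-valued multilinear polynomial of degree at most $m$ in independent uniform phases, then
\begin{equation}\label{eq:bonami}
\E\|F\|^4\le4^m(\E\|F\|^2)^2.
\end{equation}
Indeed, writing $F=F_0+\zeta F_1$ for one phase $\zeta$ gives $\E_\zeta\|F\|^4\le\|F_0\|^4+4\|F_0\|^2\|F_1\|^2+\|F_1\|^4$. Since $F_1$ has degree at most $m-1$, Cauchy--Schwarz and induction on the number of variables give \eqref{eq:bonami}.

The next proof uses the leave-one-out resolvent method of random matrix theory \cite{BS}. A spectral approach to generic rank also underlies \cite{Pel}.

\begin{lemma}\label{lem:approx}
Let $S$ satisfy Assumption $\mathcal{C}$ and let $h$ be admissible. The arrays $y_v^\alpha$ with $h_v>0$ from the first $(K+2)j$ blocks span a subspace of $\F^S$ of codimension at most $CK^{-9}|S|$.
\end{lemma}

\begin{proof}
Write $N=|S|$, $\Delta=\Delta(S)$, $t=(K+2)j$ and $\theta=K^{10}/\Lambda$. Note that $t\kappa\le2\Lambda\le4\lambda$. Replace the parameters by independent uniform phases, which cannot increase the rank. For block $i$, let $B_i$ be the matrix with rows $e\in S$, columns $(v,\alpha)$, and elements $\sqrt{\mu_{e,v}}\,y^\alpha_v(e)$, taken to be zero if $v\notin e$. Apart from zero columns, $[B_1|\cdots|B_t]$ arises from the arrays in the statement by invertible row and column scalings. Put
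\[
G=\Big(I+\theta\sum_{i<t}B_iB_i^*\Big)^{-1},\qquad Z=\E G,\qquad B=B_t.
\]
We have $0\preceq G\preceq I$, and $G$ fixes every vector orthogonal to all the columns. So the codimension is at most $\tr Z$.

Multiply all parameters at each index $u$ by a phase $w(u)$. This preserves their law and, by (P1), conjugates $B_iB_i^*$ by $\diag(w(e))$. Hence $Z$ and $\E BB^*$ are diagonal. Write $Z=\diag(z_e)$, where $0\le z_e\le1$. By (P2), $\E BB^*=\kappa I$.

\emph{Step 1: the elements of $G$ concentrate.} Let $G_i$ be defined as $G$ with block $i$ omitted. Then
\[
G_i-G=\theta G_iB_i(I+\theta B_i^*G_iB_i)^{-1}B_i^*G_i,
\]
so $|(G_i-G)_{ef}|\le\theta\|B_i^*G_i\delta_e\|\,\|B_i^*G_i\delta_f\|$. Given $G_i$, each norm has second moment at most $\kappa$. By \eqref{eq:bonami}, it has fourth moment at most $4^d\kappa^2$. The Efron--Stein inequality now gives
\begin{equation}\label{eq:var}
\E|G_{ef}-Z_{ef}|^2\le\sigma^2:=4^dt\theta^2\kappa^2\le CK^{22}/\lambda.
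\end{equation}

\emph{Step 2: compression by $B$ is nearly diagonal.} Let $M$ be $G$ or $ZG$. In both cases $M$ is independent of $B$, has operator norm at most one, has diagonal mean, and has elements of variance at most $\sigma^2$. Let $D_M$ be the diagonal matrix with element $\sum_{e\in S_v}\mu_{e,v}\E M_{ee}$ at $(v,\alpha)$. By (P2), $\E B^*MB=D_M$. We claim that
\begin{equation}\label{eq:frob}
\E\|B^*MB-D_M\|_F^2\le CK^{-60}\kappa\lambda N.
\end{equation}

Fix $\alpha$ and $\beta$. The element of $B^*MB$ at $((v,\alpha),(v',\beta))$ is
\[
\sum_{e\in S_v,\ f\in S_{v'}}\sqrt{\mu_{e,v}\mu_{f,v'}}\;M_{ef}\,\overline{y^\alpha_v(e)}\,y^\beta_{v'}(f).
\]
For fixed $v,v'$, group the pairs $(e,f)$ into classes according to $(e\setminus f,f\setminus e)$. Rotating the parameters of the last block by $w$ multiplies a summand by $w(f)\overline{w(e)}\,w(v)\overline{w(v')}$. Different classes give different characters of $w$, so their sums are orthogonal given $M$. We assign the term $-D_M$ to the class with $v=v'$ and $e=f$, whose character is trivial. It remains to add the mean squares of the class sums, over all $v,v'$. There are three types.

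(a) \emph{$v=v'$ and $e=f$.} The class sum is
\[
\sum_{e\in S_v}\mu_{e,v}M_{ee}\big(\overline{y^\alpha_v(e)}y^\beta_v(e)-\delta_{\alpha\beta}\big)+\delta_{\alpha\beta}\sum_{e\in S_v}\mu_{e,v}(M_{ee}-\E M_{ee}).
\]
Given $M$, the summands of the first sum are centered and bounded by $3\mu_{e,v}$. Two of them are independent unless their entries share an index other than $v$. For a given $e$, this happens for at most $d\Delta$ entries. So the first sum has mean square at most $9d\Delta\lambda_v$. The second has mean square at most $\lambda_v^2\sigma^2$. The total is at most $C(\Delta+\Lambda\sigma^2)N$.

(b) \emph{$d\ge3$, $e\setminus f=\{v\}$ and $f\setminus e=\{v'\}$.} By Cauchy--Schwarz, the squared modulus of the class sum is at most $4\Lambda\sum|M_{ef}|^2$, summed over the class. Each pair determines $v$ and $v'$, and has $\E|M_{ef}|^2\le\sigma^2$. There are at most $d\Delta N$ such pairs, because $e$ and $f$ share $d-1\ge2$ indices. The total is at most $4d\Lambda\Delta N\sigma^2$.

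(c) \emph{All other classes.} Each has at most $\Delta$ members. To see this, note that within a class either of $e,f$ determines the other. If $e=f$, then $e$ contains the distinct indices $v,v'$. If $e\ne f$ and $e\setminus f\ne\{v\}$, then $e$ contains the fixed set $(e\setminus f)\cup\{v\}$, which has at least two elements. The case $f\setminus e\neq\{v'\}$ is symmetric. In the remaining case $d=2$, and the members correspond to common neighbors of $v$ and $v'$. By Cauchy--Schwarz, the total is at most
\[
4\Delta\,\E\sum_{e,f}|M_{ef}|^2\sum_{v\in e,\,v'\in f}\mu_{e,v}\mu_{f,v'}=4\Delta\,\E\|M\|_F^2\le4\Delta N.
\]

By \eqref{eq:var}, the three types contribute at most $CK^{22}\Delta N$. Summing over the $\kappa^2\le K^2\kappa$ pairs $(\alpha,\beta)$ and using Assumption $\mathcal{C}$ proves \eqref{eq:frob}.

\emph{Step 3: an inequality for $\tr Z$.} Put $\widehat G=(G^{-1}+\theta BB^*)^{-1}$, $X=B^*GB$ and $X'=B^*ZGB$. We have $I-\widehat G=\theta\sum_{i\le t}\widehat GB_iB_i^*$ and $\widehat GB=GB(I+\theta X)^{-1}$. Since the blocks are exchangeable,
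\begin{equation}\label{eq:trace}
\tr Z\ge\E\tr\big(Z(I-\widehat G)\big)=t\theta\,\E\tr\big(X'(I+\theta X)^{-1}\big).
\end{equation}
Both $X$ and $D_G$ are positive semidefinite, so
\[
\|(I+\theta X)^{-1}-(I+\theta D_G)^{-1}\|_F\le\theta\|X-D_G\|_F.
\]
Also $\E\|X'\|_F^2\le C\kappa\lambda N$, by \eqref{eq:frob} and $\sum_v\lambda_v^2\le\Lambda N$. By Cauchy--Schwarz, replacing $X$ by $D_G$ changes the right side of \eqref{eq:trace} by at most
\[
Ct\theta^2K^{-30}\kappa\lambda N\le CK^{-10}N.
\]

For $\lambda_v>0$, let $\bar z_v=\lambda_v^{-1}\sum_{e\in S_v}\mu_{e,v}z_e$. Then $\sum_{e\in S_v}\mu_{e,v}z_e^2\ge\lambda_v\bar z_v^2$ and $\theta\lambda_v\le K^{10}$. After the replacement, the right side of \eqref{eq:trace} is therefore
\begin{align*}
t\kappa\sum_{v:\lambda_v>0}\frac{\theta\sum_{e\in S_v}\mu_{e,v}z_e^2}{1+\theta\lambda_v\bar z_v}
&\ge\frac{t\kappa}{\Lambda}\sum_{v:\lambda_v>0}\lambda_v\frac{K^{10}\bar z_v^2}{1+K^{10}\bar z_v}\\
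&\ge\frac{t\kappa}{\Lambda}\sum_{v:\lambda_v>0}\lambda_v(\bar z_v-K^{-10})
=\frac{K+2}{K+1}\big(\tr Z-K^{-10}N\big).
\end{align*}
Hence $\tr Z/(K+1)\le CK^{-10}N$, as required.
\end{proof}

\subsection{Exact Spanning}

Lemma \ref{lem:approx} leaves a small fraction of the directions uncovered. We now remove it at a cost that does not depend on the size of the pattern.

\begin{definition}
A pattern $S$ is $s$-critical if it is inclusion-minimal subject to $W_s(S)\ne\F^S$.
\end{definition}

The next lemma adapts the stationarity argument of {\AA}dlandsvik \cite{Adl} and of Blomenhofer and Casarotti \cite{BC} to the action of the diagonal torus.

\begin{lemma}\label{lem:dist}
Let $S$ be $s$-critical and let $1\le t\le s$. Every nonzero vector in $W_t(S)$ has more than $s-t$ nonzero coordinates. In particular, every index in $V(S)$ has degree at least $s$.
\end{lemma}

\begin{proof}
For each $e\in S$, the space $W_s(S)$ projects onto $\F^{S\setminus\{e\}}$. As it is a proper subspace, it contains no coordinate vector.

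Fix $T\subseteq S$. For a set $J$ of blocks, let $Y_J$ consist of the vectors supported on $T$ in the span of the arrays $\partial_vx$ from those blocks. By symmetry, $\dim Y_J$ is a number $m_{|J|}$ that depends only on $|J|$.

Suppose that $0<m_i=m_{i+1}$ for some $i<s$. Let $J=\{1,\dots,i+1\}$ and $Y=Y_J$. Then $Y=Y_{J\setminus\{l\}}$ for every $l\in J$. So the reduced row echelon basis of $Y$ is independent of the parameters of every block, and has coordinates in $\mathbb{C}$.

Choose distinct primes $w(u)$, $u\in V$. Consider the automorphism of $\F$ that multiplies all parameters at $u$ by $w(u)$. Applied coordinatewise, it maps $Y$ onto itself, since $Y$ has a constant basis. It sends $\partial_vx$ to $w(v)^{-1}\diag(w(e))\partial_vx$, so it also maps $Y$ onto $\diag(w(e))Y$. Thus $Y$ is invariant under a diagonal matrix with distinct eigenvalues. It then contains a coordinate vector, which is impossible.

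So the sequence $m_i$ increases strictly once it is positive. If $m_t>0$, then $|T|\ge m_s>s-t$. For the last assertion, apply this with $t=1$ to an array $\partial_vx$, whose support is $S_v$.
\end{proof}

Next we differentiate a linear relation among tangent vectors, a classical device in the study of secant varieties \cite{CC}.

\begin{lemma}\label{lem:gain}
Let $S$ be $s$-critical and let $U\subseteq V(S)$. Suppose that for each $u\in U$ there are $e_u\in S$ and $v_u\in e_u$ such that $e_u\cap U=\{u\}$ and at most $j$ entries of $S_{v_u}$ meet $U$. Then
\[
\dim W_{t+1}(S)-\dim W_t(S)\ge|U|\qquad\text{for }1\le t<s-j.
\]
\end{lemma}

\begin{proof}
Let $x$ be a term of block $t+1$. Put $\chi_u=x(u)\partial_ux$, which equals $x(e)$ on $S_u$ and zero elsewhere. We show that the vectors $\chi_u$, $u\in U$, are independent modulo $W_t(S)$.

Suppose that $\eta=\sum_{u\in U}\xi_u\chi_u\in W_t(S)$ with $\xi_{u_0}\ne0$, and let $v=v_{u_0}$. Let $\mathcal{E}=\sum_\zeta\zeta\,\partial/\partial\zeta$, where $\zeta$ runs over the parameters of block $t+1$ at $v$. This derivation annihilates the generators of $W_t(S)$, and so preserves that space. Also, $\mathcal{E}x(e)$ equals $x(e)$ if $v\in e$ and zero otherwise. Hence
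\[
\mathcal{E}\eta=\sum_{u\in U}(\mathcal{E}\xi_u)\chi_u+\eta',
\]
where $\eta'$ agrees with $\eta$ on $S_v$ and vanishes elsewhere. It follows that $\eta'\in W_{t+1}(S)$. This vector is nonzero at $e_{u_0}$ and has at most $j\le s-(t+1)$ nonzero coordinates, contrary to Lemma \ref{lem:dist}.
\end{proof}

\begin{proposition}\label{prop:span}
There is an integer $K_0=K_0(d)\ge8$ such that the following holds for all $K\ge K_0$ and $j\ge1$. Suppose that every pattern $S\subseteq\Omega$ with all degrees at least $Kj$ satisfies Assumptions $\mathcal{C}$ and $\mathcal{D}$. Then $g(\Omega)\le(1+7/K)\lambda$. If $d\ge3$, then also $R(\Omega)\le(1+7/K)\lambda$.
\end{proposition}

\begin{proof}
Let $s=(K+4)j$. It suffices to show that $W_s(\Omega)=\F^\Omega$. In that case a minor of order $|\Omega|$ is a nonzero polynomial in the parameters, so it is nonzero at some real point. This gives a regular point with
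\[
ks\le(1+2/K)(1+4/K)\lambda\le(1+7/K)\lambda
\]
terms. For $d\ge3$ its value is zero by \eqref{eq:zero}.

Suppose instead that $\Omega$ contains an $s$-critical pattern $S$. By Lemma \ref{lem:dist} its degrees are at least $s$, so it satisfies both assumptions. Put $N=|S|$ and $t=(K+2)j=s-2j$. Lemmas \ref{lem:scale} and \ref{lem:approx} give
\begin{equation}\label{eq:upper}
N-\dim W_t(S)\le CK^{-9}N.
\end{equation}
We contradict this in three steps.

\emph{Step 1: all degrees exceed $\Lambda$.} Suppose that $1\le|S_u|\le\Lambda$. Then the indicator function of $u$ is admissible for the pattern $S_u$. The arrays $y^\alpha_u$ are supported on $S_u$. By Lemma \ref{lem:approx}, $W_t(S)$ therefore contains a subspace of $\F^{S_u}$ of codimension $c\le CK^{-9}|S_u|$ in $\F^{S_u}$. Since $\Lambda\le2K^3j$, for large $K$ we have $c<|S_u|$ and $c\le j$. This subspace contains a nonzero vector with at most $c+1\le2j$ nonzero coordinates, contrary to Lemma \ref{lem:dist}.

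\emph{Step 2: many indices have a neighbor of moderate degree.} Let $H$ be the set of indices of degree greater than $4dK\lambda$. The degrees sum to $dN$, so $|H|\le N/(4K\lambda)$. Let $L$ be the set of indices in $V(S)\setminus H$ all of whose neighbors lie in $H$. No entry contains two indices of $L$. By Step 1,
\[
|L|\le\frac N\Lambda\le\Big(1-\frac1{2K}\Big)\frac N\lambda.
\]
Assumption $\mathcal{D}$ gives $|V(S)|\ge N/\lambda$. So $V'=V(S)\setminus(H\cup L)$ has at least $N/(4K\lambda)$ elements. For each $u\in V'$, fix a neighbor $v_u\notin H$ and an entry $e_u\in S$ containing both.

\emph{Step 3: a large set satisfies Lemma \ref{lem:gain}.} Select each index of $V'$ independently with probability $\pi=1/(32d^2K^2\kappa)$. Call a selected index $u$ \emph{good} if no other index of $e_u$ is selected, and at most $j/2$ entries of $S_{v_u}$ contain a selected index other than $u$ and $v_u$.

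Given that $u$ is selected, the first condition fails with probability at most $d\pi\le1/4$. The count in the second condition has mean at most $4dK\lambda\cdot d\pi=j/8$, so that condition fails with probability at most $1/4$. For some outcome, the set $U$ of good indices therefore has $|U|\ge\pi|V'|/2$. At most $\Delta(S)\le j/2$ entries contain both $u$ and $v_u$. Thus $U$ satisfies the hypothesis of Lemma \ref{lem:gain}.

Applying that lemma to the $j$ steps from $t$ to $t+j=s-j$, we obtain
\[
N-\dim W_t(S)\ge j|U|\ge\frac{N}{256d^2K^4\kappa^2}\ge\frac{N}{256d^2K^8}.
\]
This contradicts \eqref{eq:upper} when $K$ is large in terms of $d$.
\end{proof}

\section{Scalar-Rank Cases}\label{sec:scalar}

From now on, $\rho$ and $\Delta$ refer to the pattern $\Omega$.

\subsection{Single-View Matrix}

\begin{theorem}\label{thm:mat}
Every matrix pattern satisfies $\rho\le g(\Omega)\le\rho+C\rho(\Delta/\rho)^{1/84}$.
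\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem:basic}(ii). Suppose that $\rho/\Delta\ge K_0^{84}$. Take $K=\lfloor(\rho/\Delta)^{1/84}\rfloor$ and $j=\lceil\rho/(K\kappa)\rceil$. Then both assumptions hold for every $S\subseteq\Omega$. Since $\rho\ge K^{84}$, we have $\lambda\le\rho+K^3\le(1+1/K)\rho$. Proposition \ref{prop:span} gives the bound.

Otherwise take $K=1$ and $s=\lfloor d\rho\rfloor+1\le2d\rho$. Every $S\subseteq\Omega$ has average degree at most $d\rho<s$, so none is $s$-critical by Lemma \ref{lem:dist}. Hence $s$ blocks give a regular point. It has at most $3s\le6dK_0\,\rho(\Delta/\rho)^{1/84}$ terms.
\end{proof}

\begin{corollary}
If $\Omega$ contains no fully observed $2\times2$ submatrix, the largest rank that it certifies is $\rho+O(\rho^{83/84})$.
\end{corollary}

Some restriction on overlaps is needed, since the full $n\times n$ pattern has $\rho=n/2$ and $g=n$.

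\subsection{CP-Rank Tensor}

In this subsection $d\ge3$. The blocks now sum to zero, so the bounds apply to arbitrary real values.

\subsubsection{Deterministic Rank Analysis}

\begin{theorem}\label{thm:cp}
Every pattern of order $d\ge3$ satisfies
\[
\rho\le g(\Omega)\le R(\Omega)\le\rho+C\rho\,(\Delta/\rho)^{1/84}.
\]
\end{theorem}

\begin{proof}
Use the two choices of parameters in the proof of Theorem \ref{thm:mat}. In each case the regular point consists of whole blocks, and so has value zero by \eqref{eq:zero}.
\end{proof}

Together with Lemma \ref{lem:basic}, this gives the strong converse.

\begin{corollary}\label{cor:main}
For every $\epsilon>0$ there is $\gamma=\gamma(d,\epsilon)>0$ such that every pattern with $\Delta\le\gamma\rho$ has the following properties.

(i) It certifies every $r<\rho$.

(ii) It certifies no $r\ge(1+\epsilon)\rho$. For such $r$, every array in $\mathbb{R}^\Omega$ has a real completion of CP rank at most $r$.
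\end{corollary}

\begin{remark}
The density $\rho$ can be computed in polynomial time by the standard minimum-cut method for densest subgraphs. For these patterns, the certified ranks are thus found up to a factor $1+\epsilon$ without exhaustive enumeration.
\end{remark}

The next bound does not involve the codegree.

\begin{theorem}\label{thm:all}
For every $\epsilon>0$ there is a constant $C_{d,\epsilon}$ such that every pattern satisfies
\[
R(\Omega)\le(1+\epsilon)\rho+C_{d,\epsilon}|\Omega|^{(d-2)/(d-1)}.
\]
\end{theorem}

\begin{proof}
Let $N=|\Omega|$ and fix $K\ge\max\{K_0,7/\epsilon\}$. Let $\lambda=K^3j$ be the least multiple of $K^3$ such that $\lambda\ge\rho$ and $\lambda^{d-1}\ge K^{2d+80}N^{d-2}$. If $S\subseteq\Omega$ has all degrees at least $Kj=\lambda/K^2$, it uses at most $NK^2/\lambda$ indices in each mode. Hence
\[
\Delta(S)\le(NK^2/\lambda)^{d-2}\le K^{-84}\lambda,
\]
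and Proposition \ref{prop:span} applies.
\end{proof}

The conditions of \cite{AWA} require at least $r\sum_in_i-r^2-r(d-2)$ entries for rank $r$. The following corollary shows how far this number can be reduced.

\begin{corollary}\label{cor:few}
Suppose that all $n_i>(dr)^{1/(d-1)}$. As $r\to\infty$, the least size of a pattern that certifies $r$ is
\[
(1+o(1))(dr)^{d/(d-1)}.
\]
Moreover, for fixed $\epsilon>0$ and large $r$, any real values on any set of at most $(1-\epsilon)(dr)^{d/(d-1)}$ entries have a real completion of CP rank at most $r$.
\end{corollary}

\begin{proof}
A fully observed cube of side $m=\lfloor(dr)^{1/(d-1)}\rfloor+1$ has density $m^{d-1}/d>r$, so it certifies $r$. Conversely, the inequality of arithmetic and geometric means gives $|S|\le(|V(S)|/d)^d$ for every $S$. So a pattern with at most $N$ entries has $\rho\le N^{(d-1)/d}/d$. Since $(d-2)/(d-1)<(d-1)/d$, Theorem \ref{thm:all} gives $R(\Omega)\le(1+o(1))N^{(d-1)/d}/d$ as $N\to\infty$, uniformly in $\Omega$. Now apply Lemma \ref{lem:basic}.
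\end{proof}

\subsubsection{Probabilistic Rank Analysis}

Let $n_1=\dots=n_d=n$ and observe each entry independently with probability $p$. The guarantee in \cite[Lemma 7]{AWA} needs $p>6r/n^{d-2}$. For growing $r$, the next result shows that completions of arbitrary real values exist up to $p=(1-o(1))dr/n^{d-1}$, and that this is sharp. The values may be chosen after the pattern is drawn.

\begin{proposition}
If $\nu=pn^{d-1}\to\infty$, then with probability tending to one both $\rho$ and $R(\Omega)$ equal $(1+o(1))\nu/d$.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$. The number of observed entries containing two given indices is binomial with mean at most $\nu/n$. It exceeds $\epsilon\nu$ with probability at most $(\mathrm{e}/(\epsilon n))^{\epsilon\nu}=o(n^{-2})$. So $\Delta\le\epsilon\nu$ with high probability. Also, with high probability, $\rho\ge|\Omega|/(dn)\ge(1-\epsilon)\nu/d$.

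Consider a set of $m\ge1$ indices and put $u=m/(dn)$. The number of observed entries inside it is binomial with mean at most $p(m/d)^d\le u\nu m/d$. Let $\psi(x)=\log x-1+1/x$. By the Chernoff bound, this number exceeds $a=(1+\epsilon)\nu m/d$ with probability at most $\exp(-a\psi((1+\epsilon)/u))$. There is $c_\epsilon>0$ such that $\psi((1+\epsilon)/u)\ge c_\epsilon\log(\mathrm{e}/u)$ for $0<u\le1$, and there are at most $(\mathrm{e}/u)^m$ sets of size $m$. For large $\nu$, it follows that
\[
\Pr\big[\rho>(1+\epsilon)\nu/d\big]\le\sum_{m\ge1}\exp\big(m(1-c_\epsilon\nu/d)\big)=o(1).
\]
Theorem \ref{thm:cp} completes the proof.
\end{proof}

\subsubsection{Examples}

The first example shows that no fixed $\gamma$ works for all $\epsilon$ in Corollary \ref{cor:main}, even when $\rho\to\infty$.

\begin{proposition}\label{prop:sharp}
For every integer $m\ge1$, there are patterns of arbitrarily large density with $\Delta/\rho=d/m$ and $g(\Omega)\ge\rho+\Delta/d^2$.
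\end{proposition}

\begin{proof}
Let all $n_i$ equal a multiple $n$ of $m$. Split each of $V_{d-1}$ and $V_d$ into $n/m$ groups of size $m$. Observe the entries whose last two indices lie in corresponding groups. All degrees equal $n^{d-2}m$, so $\rho=n^{d-2}m/d$. The codegree is $n^{d-2}$.

A term is unchanged on $\Omega$ if we multiply it by a scalar on one group of $V_{d-1}$ and by the inverse scalar on the corresponding group of $V_d$. So each term contributes at most $dn-n/m$ to the rank of the differential. Hence
\[
g(\Omega)\ge\frac{n^{d-1}m}{dn-n/m}\ge\rho\Big(1+\frac1{dm}\Big)=\rho+\frac\Delta{d^2}.\qedhere
\]
\end{proof}

For the second example, we recall Assumptions $\mathcal{A}_r$ and $\mathcal{B}_r$ of \cite{AWA} for $n\times n\times n$ tensors. The first requires at least $r$ observed entries in each slice of the third mode. In each slice, fix $r$ of them as \emph{base entries}. Every other observed entry, together with the base entries of its slice, forms a \emph{constraint}. The second assumption requires a family of $2rn-r^2-r$ constraints such that any $m\ge1$ of them, using $f_1$ indices of $V_1$ and $f_2$ indices of $V_2$, satisfy
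\begin{equation}\label{eq:awa}
m\le r\big(f_1+f_2-\min\{\max\{f_1,f_2\},r\}-1\big).
\end{equation}
Corollary 6 of \cite{AWA} states that, under these assumptions, a completion of rank $r$ implies $r^*\le r$ with probability one. The next proposition shows that this statement needs an additional hypothesis.

\begin{proposition}
There are infinitely many pairs $(n,r)$, with $r/n\to(3-\sqrt5)/2>0.38$, such that every Latin square pattern of order $n$ satisfies $\mathcal{A}_r$ and $\mathcal{B}_r$, while $R(\Omega)=(1/3+o(1))n$. For large $n$, every real tensor of rank greater than $r$ has a completion of rank exactly $r$ on this pattern.
\end{proposition}

\begin{proof}
In a Latin square pattern, any two indices from different modes lie in exactly one entry. So $\Delta=1$ and $\rho=n/3$, and Theorem \ref{thm:cp} gives the value of $R(\Omega)$.

Let $F_l$ be the Fibonacci numbers. For odd $l$, put $r=F_l^2$ and $n=F_{l+1}^2+1$. Cassini's identity gives $n-r=F_lF_{l+1}$, and so
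\begin{equation}\label{eq:fib}
(n-r)^2=r(n-1).
\end{equation}
Assumption $\mathcal{A}_r$ is clear. There are $n(n-r)$ constraints, and by \eqref{eq:fib} this equals $2rn-r^2-r$.

Take $m$ constraints from $t$ slices. By symmetry we may assume $f_1\le f_2$, and then $r+1\le f_1\le f_2\le n$. The constraints use $m+tr$ distinct cells of an $f_1\times f_2$ rectangle, and each slice has at most $f_1$ cells there. So $m+tr\le f_1f_2$ and $m\le t(f_1-r)$. Eliminating $t$ gives $m\le f_2(f_1-r)$. The convex function $(f-r)^2-r(f-1)$ is nonpositive at $f=r+1$ and zero at $f=n$. Hence
\[
m\le r(f_1-r)+(f_2-r)^2\le r(f_1-r)+r(f_2-1),
\]
which is \eqref{eq:awa}.

Finally, for large $n$ any tensor has a completion of rank below $r$. Change the unobserved entries of this completion to those of the given tensor, one at a time. The rank changes by at most one at each step, so it takes the value $r$.
\end{proof}

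\begin{remark}
Theorem \ref{thm:cp} also applies to the pattern whose indices are three copies of $[n]^2$ and whose entries are the triples $((u,v),(v,w),(u,w))$. Again $\Delta=1$ and $\rho=n/3$. So every real $n\times n\times n$ array is a sum of $(1/3+o(1))n$ arrays of the form $a(u,v)b(v,w)c(u,w)$, and the constant $1/3$ is optimal. This is the asymptotic value of the maximal Bhattacharya--Mesner rank \cite{GF}.
\end{remark}

\section{Conclusions}\label{sec:concl}

For patterns of small codegree, the density is the asymptotically exact limit of rank determination in both scalar-rank models. For CP tensors the converse is strong, because just above the density every real array can be completed. Over all patterns, certifying CP rank at most $r$ takes $(1+o(1))(dr)^{d/(d-1)}$ entries, and a fully observed cube attains this number. The exponent $1/84$ was not optimized, and Proposition \ref{prop:sharp} shows only that it cannot exceed $1$. For matrices we have bounded the generic completion rank, but not the rank needed for arbitrary real values. That question and the vector-rank models of \cite{AWA} are not settled here.

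\end{document}
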